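# The Exact Dimension Limit of Model-Free Conditional Feature Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature screening reduces $p$ predictors to a short list that should contain the active ones. This paper determines how large $p$ may be, for sample size $n$, when nothing is assumed about the regression function, the exposure variable or the dependence among the predictors. The answer is $p=\exp\{(w+o(1))n\}$, where $w$ is the intrinsic multivariate mutual information of the response and the predictors to be retained, a quantity from the theory of secret key agreement. (a) One rank-based procedure, whose list may grow arbitrarily slowly, has the sure screening property below this limit for every model. (b) For every model, no procedure has the property above the limit, even if it knows the model. (c) For individual predictors and categorical data, the limit is attained by an iterated conditional screening procedure with cost linear in $np$. Its finite sample guarantee holds for every joint distribution, sparse or not.

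**Keywords:** Conditional feature screening; Intrinsic information; Iterated screening; Ultrahigh dimensional data

## 1 Introduction

In genome-wide association studies and similar applications, the number of predictors may be exponentially large in the sample size. The analysis then usually begins with a screening step. Fan and Lv (2008) formulated the basic requirement for this step, the sure screening property: all active predictors should survive with probability tending to one.

Model-free procedures were developed by Zhu, Li, Li and Zhu (2011) and Li, Zhong and Zhu (2012). Wang, Liu, Li and Li (2017) and Zhou, Liu, Hao and Zhu (2018) allowed for an exposure variable $Z$. These procedures score one predictor at a time. Each active predictor must have a marginal signal, and the list is short only if few inactive predictors have one. Iteration is the usual remedy. It has been analyzed in linear models (Zhang, Jiang and Lan, 2018) and, under smoothness and stepwise signal conditions, without a model (Azadkia and Chatterjee, 2021). None of these results identifies the largest dimension that can be screened.

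Exact thresholds have come from information theory. Malyutov (1978), Aksoylar, Atia and Saligrama (2017) and Scarlett and Cevher (2017) expressed the sample size needed for support recovery through conditional mutual information. Moulin (2008) gave a related decoder that does not know the response mechanism. In these works the predictors come from independent or conditionally independent designs. To our knowledge, the threshold for general dependent predictors was unknown.

The present work starts from the index of Wang et al. (2017), which conditions on the events $\{Z\le z\}$, that is, on coarsenings of $Z$. Contrary to the claim made there, this index does not characterize conditional independence (Example 1). Nor can another index both do so and obey their distribution-free concentration bound, since it would yield a test ruled out by Shah and Peters (2020). Coarsened conditioning is nevertheless the right idea for screening. It should be applied to the *other predictors*, and the least favorable coarsening should be used.

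In this paper we define an index in this way and prove that it is the exact exponent of the largest dimension that can be screened. No smoothness, moment, eigenvalue or marginal signal condition is imposed. The index reduces to the classical threshold for conditionally independent designs, and can exceed the classical formula by an arbitrarily large factor otherwise. We also give an optimal iterated procedure for individual predictors. The study of iterated conditional screening was left open by Wang et al. (2017).

Section 2 presents the index, the main theorems and the iterated procedure. Section 3 gives examples and Section 4 a summary. All proofs are in the Appendix.

## 2 The limit of conditional feature screening

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence.

### 2.1 An Index Based on the Least Favorable Conditioning

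Let $Y$ be the response, $Z$ the exposure and $\mathbf x=(X_1,\dots,X_p)$ the predictors, all real valued. The proofs also apply, coordinatewise, to vectors $Y$ and $Z$ of fixed dimension. Let $\mathcal D=\{k_1,\dots,k_s\}$ index the predictors to be retained. Usually $\mathcal D$ is the active set, but this is not required. Put
$$V=\{0,1,\dots,s\},\qquad \xi=(\xi_0,\xi_1,\dots,\xi_s)=(Y,X_{k_1},\dots,X_{k_s}).$$

A *model* is a joint law $P$ of $(\xi,Z,R)$, where the *background* $R$ takes values in any standard Borel space. A *view* is a standard Borel random element $T$ drawn from a Markov kernel of $(Z,R)$, so that $T$ is independent of $\xi$ given $(Z,R)$. A *population* for $P$ is a law of $(Y,Z,\mathbf x)$, together with positions $k_1,\dots,k_s$, in which $(\xi,Z)$ follows the model and the other $p-s$ predictors jointly form a view.

Every distribution arises in this way, since one may take $R$ to be the vector of the other predictors. The other predictors may have any dependence among themselves.

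For a partition $\mathcal P$ of $V$, let
$$\Delta_{\mathcal P}(T)=\mathbb E\,\mathrm{KL}\Big(P_{\xi\mid Z,T}\,\Big\|\,\bigotimes_{B\in\mathcal P}P_{\xi_B\mid Z,T}\Big).$$
For categorical $\xi$ this equals $\sum_B H(\xi_B\mid Z,T)-H(\xi\mid Z,T)$. Our index is
$$w(P)=\inf_{T}\ \min_{|\mathcal P|\ge2}\ \frac{\Delta_{\mathcal P}(T)}{|\mathcal P|-1}\in[0,\infty],\tag{2.1}$$
where $T$ ranges over all views. For one predictor,
$$w(P)=\inf_T I(X_{k_1};Y\mid Z,T).\tag{2.2}$$

Without $Z$, (2.2) is the intrinsic information of Maurer and Wolf (1999). The minimum in (2.1) is the multivariate mutual information of Chan et al. (2015). Its infimum over $T$ is the upper bound of Csiszár and Narayan (2004) on secret key rates in the presence of an eavesdropper. What is new here is the role of these quantities in screening.

**Proposition 2.1.** *Suppose that $Y$ is independent of $R$ given $(Z,\xi_1,\dots,\xi_s)$. Then*
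$$w(P)\ge w_0(P):=\min_{\emptyset\ne A\subseteq\{1,\dots,s\}}\frac{I(\xi_A;Y\mid Z,R,\xi_{\{1,\dots,s\}\setminus A})}{|A|},$$
*with equality if $\xi_1,\dots,\xi_s$ are independent given $(Z,R)$.*

The quantity $w_0$ is the classical threshold. It is positive whenever each $\xi_v$, $v\ge1$, is conditionally dependent on $Y$ given all the other variables. Thus the index of a nonredundant active set is positive, even if all marginal signals vanish.

### 2.2 Sure Screening up to the Limit

We observe $n$ independent copies of $(Y,Z,\mathbf x)$. A *rule of size $d$* is a possibly randomized function of the data that returns a set $\hat{\mathcal D}\subseteq\{1,\dots,p\}$ with $|\hat{\mathcal D}|\le d$.

**Theorem 2.1. [Sure Screening Property]** *Let $d_n\to\infty$. There exist rules $\hat{\mathcal D}_{n,p}$ of size $d_n$, which use only the ranks within each variable, such that for every $s$, every model $P$ and every $a<w(P)$,*
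$$\sup_{p\le e^{an}}\ \sup_{\text{populations for }P}\ \Pr\big(\mathcal D\not\subseteq\hat{\mathcal D}_{n,p}\big)\longrightarrow0 .$$
*The rules do not depend on $s$, $P$ or $a$.*

**Theorem 2.2. [Optimality]** *Let $P$ be any model. The following statements hold even for rules that know $P$.*

*(a) If $h=\lfloor (p-1)/s\rfloor>d$, then every rule of size $d$ satisfies*
$$\inf_{\text{populations for }P}\Pr(\mathcal D\subseteq\hat{\mathcal D})\le\frac{nw(P)+\log2}{\log(h/d)}.$$

*(b) If $\liminf n^{-1}\log(p_n/d_n)>w(P)$, then this infimum tends to zero for every sequence of rules of size $d_n$.*

*Both statements remain true for the populations in which $R$ is a function of $Z$ and the predictors outside $\mathcal D$.*

For any diverging, subexponential list size, such as the customary $\lfloor n/\log n\rfloor$, the critical value of $n^{-1}\log p$ is therefore exactly $w(P)$. This holds for each model separately. The last sentence of Theorem 2.2 shows that the obstruction persists when the background is completely recorded in the data.

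Theorem 2.2 has a simple explanation. Given a view and a partition, the other predictors can consist of conditionally independent copies of the blocks that do not contain $Y$. This produces about $p^{|\mathcal P|-1}$ candidates for $\mathcal D$, and each observation supplies $\Delta_{\mathcal P}(T)$ units of evidence for the true one. Theorem 2.1 says that no other dependence among exponentially many predictors is more harmful.

**Remark.** When $s=1$, one may split the predictors into groups and apply Theorem 2.1 to each group. Hence $w(P)$ is also the exact threshold for $n^{-1}\log(p/d)$ when the list is exponentially long.

### 2.3 An Iterated Procedure with Linear Cost

The rule in Theorem 2.1 comes from the minimax theorem and is not computationally efficient. For individual predictors there is an explicit alternative.

Suppose that $Y\in\{1,\dots,r\}$, with $r\ge2$, and that each pair $(Z,X_j)$ takes at most $q$ values. Let $w_k$ be the index (2.2) of $X_k$, with all other predictors as background. Fix an integer $m\ge2$. For a probability vector $b$ on $r$ points, define
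$$\kappa_m(b)(y)=(\lfloor mb(y)\rfloor+1)/m .$$
Then
$$\kappa_m(b)\ge\max(b,1/m),\qquad \sum_y\kappa_m(b)(y)\le1+r/m.\tag{2.3}$$
The map $\kappa_m$ takes at most $r(m+1)^{r-1}$ values, because $\sum_y\lfloor mb(y)\rfloor\in(m-r,m]$.

The procedure maintains a forecast $b_{j,i}$ of each response $Y_i$, starting from the uniform forecasts $b_{0,i}$. For $j=1,\dots,p$, it performs three steps.

1. Give observation $i$ the context $t_i=(\kappa_m(b_{j-1,i}),Z_i,X_{ij})$, and put
$$c_{j,i}(y)=\frac{1+\#\{l<i:t_l=t_i,\ Y_l=y\}}{r+\#\{l<i:t_l=t_i\}}.\tag{2.4}$$
2. With $\beta_{j-1,i}=\prod_{l\le i}b_{j-1,l}(Y_l)$ and $\gamma_{j,i}=\prod_{l\le i}c_{j,l}(Y_l)$, record the utility
$$\hat w_j=n^{-1}\log(\gamma_{j,n}/\beta_{j-1,n}).$$
3. Update the forecasts:
$$b_{j,i}=\frac{p\,\beta_{j-1,i-1}\,b_{j-1,i}+\gamma_{j,i-1}\,c_{j,i}}{p\,\beta_{j-1,i-1}+\gamma_{j,i-1}}.$$

Let $\hat{\mathcal D}$ index the $d$ largest utilities. Each predictor is read once, and the cost is $O(npr)$ arithmetic operations and table look-ups. The conditioning variable does not grow as the iteration proceeds.

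**Theorem 2.3. [Sure Screening in One Pass]** *Let $\varepsilon,\alpha\in(0,1)$ and $A=qr^2(m+1)^{r-1}$. For every distribution of $(Y,Z,\mathbf x)$, with probability at least $1-\alpha$, the set $\hat{\mathcal D}$ contains all $k$ such that*
$$(1-\varepsilon)w_k\ge\frac{\log p}{n}+\frac{1+\log r}{d}+\frac rm+\frac{2+\log m}{\varepsilon n}\Big\{A\log(n+1)+\log\frac d\alpha\Big\}.\tag{2.5}$$

Take $d=\lfloor n/\log n\rfloor$, $m=\lceil n^{1/r}\rceil$ and $\alpha=1/n$. For fixed $q,r,\varepsilon$, the right side of (2.5) is $n^{-1}\log p+O(n^{-1/r}\log^2n)$. For a binary response and $0\le\tau<1/2$, all predictors with $w_k\ge cn^{-\tau}$ are therefore retained with probability tending to one when
$$\log p\le(1-2\varepsilon)\,c\,n^{1-\tau}.$$
By Theorem 2.2(a), both the exponent and the constant are optimal.

Step 1 uses the online recalibration idea of Foster and Hart (2023), and Step 3 is the usual Bayes mixture (Cesa-Bianchi and Lugosi, 2006). Conditioning on a running prediction also appears in the boosting method of Mansour and McAllester (2002) and the iterative screening method of Feng, Wu and Stefanski (2017).

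## 3 Examples

**Example 1.** The index of Wang et al. (2017) is
$$MC=\int(F_{YXZ}F_Z-F_{YZ}F_{XZ})^2\,dF_{YXZ}.$$
If $Z$ is a fair bit and $X=Y=1-Z$, then conditional independence holds but $MC=1/32$. If $X,Y$ are independent fair bits and $Z=\max(X,Y)$, then the integrand vanishes identically, although $X$ and $Y$ are dependent given $Z=1$.

**Example 2.** If $X_k$ is independent of the other predictors given $Z$, then $I(X_k;Y\mid Z,T)=I(X_k;Y,T\mid Z)$ for every view. Hence $w_k=I(X_k;Y\mid Z)$.

Consider the toy model $Y=XZ$ of Wang et al. (2017), with independent random signs and a trivial background. Here $w=\log2$. If both factors are hidden among the predictors, the partition into singletons gives $w=\frac12\log2$.

**Example 3.** Let $Z$ and $R$ be trivial and $Y=\xi_1+\xi_2+e$. Here $(\xi_1,\xi_2)$ is standard bivariate normal with correlation $\rho$, and $e$ is an independent standard normal error. Put
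$$a=\tfrac12\log(3+2\rho),\qquad b=-\tfrac12\log(1-\rho^2),\qquad c=\tfrac12\log(2-\rho^2).$$
These are $I(\xi_1,\xi_2;Y)$, $I(\xi_1;\xi_2)$ and $I(\xi_2;Y\mid\xi_1)$, respectively. Thus
$$w=\min\{a,\ b+c,\ (a+b)/2\},\qquad w_0=\min\{c,\ a/2\}.$$
As $\rho\to1$, we have $w_0\to0$ but $w\to\frac12\log5$. Dependence among the active predictors can therefore be exploited, however the remaining predictors imitate it.

**Example 4.** The least favorable view may be a proper coarsening. Let $U_1,U_2$ be uniform on $\{0,1\}^3$ and let $S,G,F_1,F_2$ be fair bits, all independent. Take $Z$ trivial and
$$\xi_v=(U_v,S,G,F_v),\qquad Y=U_1\oplus U_2,\qquad R=(G,F_1\oplus F_2),$$
with the vectors coded as real numbers. In bits, the minimum over partitions is $\min\{3,(3+b)/2\}$, where $b=I(\xi_1;\xi_2\mid T)\ge1$. The trivial view and the view $T=R$ both give $b=2$, while $T=G$ gives $b=1$. Hence $w$ is $2$ bits. Marginal and fully conditional dependence both suggest $2.5$ bits, and $w_0$ is $1.5$ bits.

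## 4 Summary

The index (2.1) is the exact exponent of the largest dimension that can be screened against arbitrary other predictors. Ignorance of the model and the use of ranks do not reduce this exponent. For individual predictors and categorical data, it is attained in one pass.

The results have three limitations. In Theorem 2.1 the model, including $s$, is fixed, and the convergence is uniform only over the other predictors. The one-pass procedure uses the individual indices $w_k$, which may vanish for active predictors, as in a pure interaction. Finally, we do not know an efficient rule that attains the limit for general $s$.

## 5 Appendix

**Proof of Proposition 2.1.** Given $\mathcal P$, let $A$ be the union of the blocks not containing $0$, and let $A'=\{1,\dots,s\}\setminus A$. Then $|\mathcal P|-1\le|A|$. Since $Y$ is independent of $(R,T)$ given $(Z,\xi_A,\xi_{A'})$,
$$\Delta_{\mathcal P}(T)\ge I(\xi_A;Y\mid Z,T,\xi_{A'})=I(\xi_A,R;Y\mid Z,T,\xi_{A'})\ge I(\xi_A;Y\mid Z,R,\xi_{A'}).$$
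Under conditional independence, equality holds when $T=R$ and $A$ is split into singletons. ∎

The proof of Theorem 2.1 uses five lemmas. The first is standard.

**Lemma 5.1. [Laplace's Rule]** *Let $y_1,\dots,y_n\in\{1,\dots,r\}$, let the contexts $t_i$ lie in a set of size $K$, and define $c_i$ as in (2.4). For every conditional probability function $\theta$,*
$$\prod_ic_i(y_i)\ge(n+1)^{-K(r-1)}\prod_i\theta(y_i\mid t_i).$$

*Proof.* A context with counts $u_1,\dots,u_r$, summing to $u$, contributes $\binom{u+r-1}{r-1}^{-1}\binom{u}{u_1,\dots,u_r}^{-1}$ to the left side. The first factor is at least $(n+1)^{-(r-1)}$. The second is at least $\prod_y\theta(y\mid t)^{u_y}$, by the multinomial theorem. ∎

The next lemma is the main step. It locates a random tuple that has been inserted into arbitrary fixed sets. Let $\pi$ be a probability function on a finite product $\prod_{v\in V}\Omega_v$, with marginals written $\pi(x_B)$. For nonempty $A\subseteq V$, put
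$$g_A(x)=\frac{1}{\pi(x_A)}\max_{\mathcal P}\prod_{B\in\mathcal P}\{p\,\pi(x_B)\},$$
where the maximum is over all partitions of $A$, including the trivial one.

**Lemma 5.2.** *For each $s\ge0$ there is $c=c(s)\ge1$ with the following property. Given $\pi$ and $p$, one can assign to each $x_0\in\Omega_0$ and each family $M=(M_1,\dots,M_s)$ of sets $M_v\subseteq\Omega_v$ a subprobability $\mu(\cdot\mid x_0,M)$ on $\prod_{v\ge1}M_v$, such that the following holds. If $N_v\subseteq\Omega_v$ are any fixed sets with $|N_v|<p$, if $\xi\sim\pi$, and if $M_v=N_v\cup\{\xi_v\}$, then*
$$\Pr\Big\{\mu(\xi_1,\dots,\xi_s\mid\xi_0,M)<\frac{p}{\lambda\,g_V(\xi)}\Big\}\le c\lambda^{-1/c}\qquad(\lambda\ge1).$$

*Proof.* Write $U\gtrsim U'$ if $\Pr(U<U'/\lambda)\le c\lambda^{-1/c}$ for all $\lambda\ge1$, with some $c$ depending only on $s$. By the union bound, this relation is preserved under products and minima of boundedly many terms. We use induction on $s$. For $s=0$ we have $g_V=p$, and we put mass one on the empty tuple.

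*Step 1: locating smaller tuples.* Let $\emptyset\ne B\subseteq\{1,\dots,s\}$ and fix $b\in B$. Apply the induction hypothesis to the marginal of $\pi$ on $B$, with $b$ in the role of $0$. Call the resulting map $\mu_B$, and put
$$\nu_B(x_B\mid M_B)=|M_b|^{-1}\mu_B(x_{B\setminus b}\mid x_b,M_{B\setminus b})$$
on $\prod_{v\in B}M_v$, with value zero elsewhere. This is a subprobability. Since $|M_b|\le p$, for every fixed $N$,
$$\nu_B(\xi_B\mid M_B)\gtrsim1/g_B(\xi).\tag{5.1}$$

*Step 2: stabilization.* The inserted points could change the weights of other tuples. We control this by subsampling, in the spirit of Meinshausen and Bühlmann (2010). For $x_B\in\prod_{v\in B}M_v$, form $M^x$ by keeping each $x_v$ and keeping every other element of each $M_v$ independently with probability $1/2$. With $\Pr'$ denoting probability over this subsampling, define
$$\nu_B^*(x_B\mid M_B)=\max\big\{u\ge0:\ {\Pr}'\{\nu_B(x_B\mid M^x)<u\}\le2^{-s-1}\big\}.$$

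Let $N'_v$ be independent, uniformly random subsets of the $N_v$. Given $\xi$, the family $M^\xi$ has the law of $(N'_v\cup\{\xi_v\})_{v\in B}$. Apply (5.1) conditionally on $N'$, and then apply Markov's inequality to the conditional failure probability given $\xi$. This gives
$$\nu_B^*(\xi_B\mid M_B)\gtrsim1/g_B(\xi).\tag{5.2}$$

Now let $x_B\in\prod_{v\in B}N_v$. The event that $M^x_v\subseteq N_v$ for all $v\in B$ has $\Pr'$-probability at least $2^{-s}$. Given this event, $\nu_B(x_B\mid M^x)\ge\nu_B^*(x_B\mid M_B)$ with probability at least $1/2$. Also, given this event, $M^x$ has the law of $N'_B$ conditioned to contain every $x_v$. Hence
$$\nu_B^*(x_B\mid M_B)\le2^{s+1}\bar\nu_B(x_B),\qquad \bar\nu_B(x_B):=\mathbb E\,\nu_B(x_B\mid N'_B).\tag{5.3}$$
Here $\bar\nu_B$ is a subprobability that does not depend on $\xi$.

*Step 3: the score.* For $x=(x_0,\dots,x_s)$ with $x_v\in M_v$ for $v\ge1$, put $S(x)=0$ if $\pi(x)=0$. Otherwise put
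$$S(x)=\min\Big\{1,\ \min_{\emptyset\ne B\subseteq\{1,\dots,s\}}\nu_B^*(x_B\mid M_B)\frac{\pi(x)}{\pi(x_B)\pi(x_{V\setminus B})}\Big\}.$$
Let $\Sigma=\sum_{x_1,\dots,x_s}S(x)$ and $\mu=S/\max(1,\Sigma)$.

A partition of $B$, together with the block $V\setminus B$, is a partition of $V$. Therefore
$$g_B(\xi)\,\frac{\pi(\xi_B)\pi(\xi_{V\setminus B})}{\pi(\xi)}\le \frac{g_V(\xi)}p .$$
Since also $g_V\ge p$, (5.2) gives $S(\xi)\gtrsim p/g_V(\xi)$.

Consider a candidate $x\ne\xi$ with $x_0=\xi_0$ and $\pi(x)>0$, and let $B=\{v:x_v\ne\xi_v\}$. Then $x_B\in\prod_{v\in B}N_v$, so (5.3) gives
$$S(x)\le2^{s+1}\bar\nu_B(x_B)\,\frac{\pi(\xi_{V\setminus B}\mid x_B)}{\pi(\xi_{V\setminus B})}.$$
For fixed $x_B$, the last ratio has expectation at most one. Summing over $B$ and $x_B$ yields $\mathbb E\Sigma\le1+2^{2s+1}$. Thus $1/\max(1,\Sigma)\gtrsim1$, which completes the induction. ∎

In the next two lemmas all variables take values in a set of size $q$. A *configuration* $\omega$ is a law of $(Y,Z,\mathbf x)$ together with positions $k_1,\dots,k_s$. Its index $w(\omega)$ is (2.1), with $R$ the vector of the other predictors. Let $\boldsymbol\xi$ be the array of the $n$ observations of $\xi$, with rows $\xi^{(i)}$ and columns $\boldsymbol\xi_v$. Constants $C$ depend only on $s$, $q$ and a given $\varepsilon>0$.

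**Lemma 5.3.** *Draw $\omega$ from a finitely supported prior, and then draw the sample. Let $W$ be a finite-valued function of $\omega$, $(Z_i,R_i)_{i\le n}$ and independent randomness, and suppose that $W$ determines $Z_1,\dots,Z_n$. Let $\pi_W$ be the conditional law of $\boldsymbol\xi$ given $W$. With probability at least $1-C/n$, all partitions of $V$ satisfy*
$$\log\frac{\pi_W(\boldsymbol\xi)}{\prod_{B\in\mathcal P}\pi_W(\boldsymbol\xi_B)}\ge n\{(|\mathcal P|-1)w(\omega)-\varepsilon/2\}.\tag{5.4}$$

*Proof.* It suffices to treat one nontrivial partition and large $n$. Put $Q=q^{s+1}$ and choose $m$ with $(s+1)Q/m\le\varepsilon/6$. Let $a_{B,i}$ be the conditional law of $\xi_B^{(i)}$ given $W,\xi_B^{(1)},\dots,\xi_B^{(i-1)}$, defined arbitrarily on null histories. Set
$$T_i=\big(Z_i,(\kappa_m(a_{B,i}))_{B\in\mathcal P}\big).$$
These contexts lie in a set of size $K=K(s,q,\varepsilon)$. Let $\hat P$ be the empirical law of $(T_i,\xi^{(i)})$, with entropies $\hat H$.

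Empirical conditional frequencies maximize the likelihood, so (2.3) gives
$$\pi_W(\boldsymbol\xi_B)=\prod_ia_{B,i}(\xi_B^{(i)})\le e^{nQ/m}\exp\{-n\hat H(\xi_B\mid T)\}.$$
The context $T_i$ is a function of $W$ and the earlier rows. Given $W$, Laplace's rule with these contexts therefore defines a probability function $\gamma$ on arrays. By Lemma 5.1,
$$\gamma(\boldsymbol\xi)\ge(n+1)^{-KQ}\exp\{-n\hat H(\xi\mid T)\}.$$
Moreover, $\Pr\{\pi_W(\boldsymbol\xi)<\gamma(\boldsymbol\xi)/n\}\le1/n$. Outside this event, for large $n$, the left side of (5.4) is at least $n\{\Phi(\hat P)-\varepsilon/3\}$, where
$$\Phi=\sum_{B\in\mathcal P}H(\xi_B\mid T)-H(\xi\mid T).$$
The function $\Phi$ is uniformly continuous on a fixed simplex. Choose $\eta>0$ so that a change of at most $3\eta$ in $\ell_1$ changes $\Phi$ by at most $\varepsilon/6$.

Condition on $\omega$, all the $(Z_i,R_i)$ and the extra randomness. The rows $\xi^{(i)}$ are then independent, with laws $\rho_i=P_\omega(\cdot\mid Z_i,R_i)$, and $T_i$ is predictable. By Chebyshev's inequality for martingales, with probability at least $1-C/n$, the law $\hat P$ is within $\eta$ of
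$$\tilde P(t,x)=n^{-1}\sum_i\mathbf 1(T_i=t)\rho_i(x).$$

Partition the simplex of laws of $\xi$ into a fixed finite number of cells of $\ell_1$-diameter at most $\eta$. Let $J_i$ consist of $Z_i$ and the cell of $\rho_i$. Given $\omega$, the $J_i$ are independent copies of a function $J$ of $(Z,R)$. Their empirical law is within $\eta$ of the law of $J$ with probability at least $1-C/n$.

Fix a realization on these events. Let $\Lambda(t\mid j)$ be the empirical conditional law of $T_i$ given $J_i=j$. For an unobserved $j$, use any context with the correct value of $Z$. The fixed kernel $\Lambda(\cdot\mid J)$ defines a view $T^*$, and $T^*$ determines $Z$.

In $\tilde P$, replace each $\rho_i$ by $P_\omega(\cdot\mid J=J_i)$, and then replace the empirical law of $J$ by its true law. Each replacement costs at most $\eta$, and the result is the law of $(T^*,\xi)$. Hence
$$\Phi(\hat P)\ge\Delta_{\mathcal P}(T^*)-\varepsilon/6\ge(|\mathcal P|-1)w(\omega)-\varepsilon/6,$$
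which proves (5.4). ∎

**Lemma 5.4.** *Fix $s,q,\varepsilon$, and consider the configurations with $w(\omega)\ge n^{-1}\log p+\varepsilon$.*

*(a) For all $n\ge2$ and all $p$, some rule of size $n^C$ has $\Pr(\mathcal D\not\subseteq\hat{\mathcal D})\le C/n$ at every such configuration.*

*(b) There are $d_0(s,q,\varepsilon)$ and $n_0(s,q,\varepsilon)$ such that, for all $n\ge n_0$ and all $p$, some rule of size $d_0$ has $\Pr(\mathcal D\not\subseteq\hat{\mathcal D})\le\varepsilon$ at every such configuration.*

*Proof.* (a) We may assume that $n$ is large. There are finitely many deterministic rules. By the minimax theorem and compactness of the set of their mixtures, it suffices to attain average error $C/n$ for each finitely supported prior. Fix such a prior.

Put $L=n^3$. Color the predictors independently and uniformly by pairs $(t,v)\in\{1,\dots,L\}\times\{1,\dots,s\}$. Let $N_{t,v}$ be the set of data columns of the predictors outside $\mathcal D$ with color $(t,v)$. Write
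$$N_t=(N_{t,v})_{v\le s},\qquad W_t=(Z_1,\dots,Z_n,N_1,\dots,N_{t-1}).$$
As in the pinning argument of Montanari (2008), the chain rule gives
$$\sum_{t\le L}I(\boldsymbol\xi;N_t\mid W_t)\le H(\boldsymbol\xi)\le n(s+1)\log q.$$
Fix a $t$ with the smallest summand, and write $W=W_t$. By Pinsker's inequality, the law of $(W,N_t,\boldsymbol\xi)$ is within total variation distance $C/n$ of the law that makes $N_t$ and $\boldsymbol\xi$ independent given $W$.

Under the latter law, apply Lemma 5.2 conditionally on $(W,N_t)$, with $\pi=\pi_W$, $\lambda=n^c$ and $M_v=N_{t,v}\cup\{\boldsymbol\xi_v\}$. Also use $|N_{t,v}|<p$ and a union bound. Transferring back to the true law, we find that with probability at least $1-C/n$:

- (i) $\mu(\boldsymbol\xi_1,\dots,\boldsymbol\xi_s\mid\boldsymbol\xi_0,M)\ge n^{-c}p/g_V(\boldsymbol\xi)$;
- (ii) no $v$ has both $\boldsymbol\xi_v\in N_{t,v}$ and $\pi_W(\boldsymbol\xi_v)\le1/(np)$.

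By Lemma 5.3, with probability at least $1-C/n$, every nontrivial partition also satisfies
$$\prod_{B\in\mathcal P}\pi_W(\boldsymbol\xi_B)\le p^{1-|\mathcal P|}e^{-n\varepsilon/2}\,\pi_W(\boldsymbol\xi).$$
Then $g_V(\boldsymbol\xi)=p$. The partition $\{\{v\},V\setminus\{v\}\}$ also gives $\pi_W(\boldsymbol\xi_v)\le e^{-n\varepsilon/2}/p\le1/(np)$. Thus the true tuple has weight at least $n^{-c}$, and $\boldsymbol\xi_v\notin N_{t,v}$ for every $v$.

Call a coloring *good* if $k_v$ has color $(t,v)$ for all $v$. This has probability $(sL)^{-s}$, independently of $\omega$, the sample and the other colors. For a good coloring, $W$ and $M$ can be read from the data: they are formed from all columns with the relevant colors.

The rule draws $n(sL)^s$ independent colorings and treats each as if it were good, skipping it if $\pi_W$ is undefined. For every tuple of weight at least $n^{-c}$ and every $v$, it retains one predictor of color $(t,v)$ whose column is the $v$th entry of the tuple. Its size is at most $sn^{c+1}(sL)^s\le n^C$. Some coloring is good except with probability at most $e^{-n}$. Applying the preceding analysis to the first good coloring proves (a).

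(b) Use (a) with $\varepsilon/2$, and let $C$ be the resulting constant. Choose an integer $m_0\ge\max(4,2C/\varepsilon)$ such that $Cu^{-1/2}\log u\le\varepsilon/2$ for all $u\ge m_0^2$. Put $n_1=n-\lceil n^{2/3}\rceil$, and put $n_{j+1}=\lceil\sqrt{n_j}\rceil$ as long as $n_j\ge m_0^2$. For large $n$ these numbers sum to at most $n$. At stage $j$, apply (a) to the surviving predictors, using $n_j$ fresh observations.

Since $w(\omega)\le\log q$, we may assume $\log p\le n\log q$. The condition for the first stage then holds for large $n$. Deleting predictors outside $\mathcal D$ cannot decrease the index, and at most $n_j^C$ predictors survive stage $j$. So the condition holds at each later stage, provided $\mathcal D$ has survived.

The sample sizes at least halve at each stage and are at least $m_0$. The total error is therefore at most $2C/m_0\le\varepsilon$. The final size is at most $m_0^{2C}$. ∎

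We now return to a general model. As in the index of Wang et al. (2017), independent observations serve as thresholds. For each coordinate $U$ of $(\xi,Z)$, let $U^{[l]}=(\mathbf 1(U_i\le U))_{i\le l}$, where the $U_i$ come from an independent sample. With the thresholds fixed, define $w_l$ by (2.1) with $(\xi^{[l]},Z^{[l]})$ in place of $(\xi,Z)$. The infimum is still over all views of the original model.

**Lemma 5.5.** *For almost every sequence of thresholds, $\liminf_l w_l\ge w(P)$.*

*Proof.* By the Glivenko–Cantelli theorem, the infinite sequence of bits determines $F_U(U)$, and hence $U$, almost surely. We may therefore regard $(\xi,Z)$ as an element of a compact product $\Omega$ of copies of $\{0,1\}$.

Suppose that $\liminf w_l<b<\infty$. Along a subsequence, there are one partition $\mathcal P$ and views $T_l$ for which the ratio defining $w_l$ is at most $b$. Let $\rho$ be the conditional law of $(\xi,Z)$ given $(Z,R)$, and let $\Pi_l$ be its conditional law given $(Z^{[l]},T_l)$. These are random elements of the compact space of probability measures on $\Omega$, and $\mathbb E(\rho\mid\Pi_l)=\Pi_l$.

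Pass to a subsequence along which $(\rho,\Pi_l)$ converges in law to $(\rho,\Pi)$. Testing against continuous functions shows that $\mathbb E(\rho\mid\Pi)=\Pi$. Draw $T$ from the conditional law of $\Pi$ given $\rho$. Then $T$ is a view, and the conditional law of $(\xi,Z)$ given $T$ is $T$ itself.

For fixed $j$, the entropy of $Z^{[j]}$ is a continuous function of the underlying measure, and it vanishes at $\Pi_l$ for $l\ge j$. It therefore vanishes at $\Pi$ almost surely. So $T$ determines $Z$.

For a measure $\pi$ on $\Omega$, let $\Phi_j(\pi)=\sum_{B\in\mathcal P}H_\pi(\xi_B^{[j]})-H_\pi(\xi^{[j]})$. This function is continuous, and it increases to $\mathrm{KL}(\pi_\xi\|\bigotimes_B\pi_{\xi_B})$ as $j\to\infty$. Hence
$$\Delta_{\mathcal P}(T)=\lim_j\lim_l\mathbb E\Phi_j(\Pi_l)\le\limsup_l\mathbb E\Phi_l(\Pi_l)\le(|\mathcal P|-1)b.$$
Thus $w(P)\le b$. ∎

**Proof of Theorem 2.1.** Let $l=l_n\to\infty$ so slowly that, for large $n$,
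$$l\le\sqrt n,\qquad n-l\ge\max_{s\le l}n_0(s,2^l,1/l),\qquad\sum_{s\le l}d_0(s,2^l,1/l)\le d_n.$$
Code every entry of the last $n-l$ observations by its comparisons with the first $l$ entries of the same variable. Apply Lemma 5.4(b) to the coded data for each $s\le l$, with $q=2^l$ and $\varepsilon=1/l$. Return the union of the lists. This is a rank-based rule of size $d_n$.

Take any sequence of populations for $P$ with $p\le e^{an}$. Realize them on one probability space so that they share the sequence of observations of $(\xi,Z)$. Given the first $l$ observations, the coded observations are independent and identically distributed. Every view of their configuration can be realized as a view of $P$, so their index is at least $w_l$.

By Lemma 5.5, almost surely $w_l\ge an/(n-l)+1/l$ for all large $n$. The conditional error probability is then at most $1/l$. Bounded convergence completes the proof. ∎

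**Proof of Theorem 2.2.** We may assume $w(P)<\infty$ and $h>d$. Fix a view $T$ and a partition $\mathcal P=\{B_0,B_1,\dots,B_u\}$ with $u\ge1$, $0\in B_0$ and $\Delta:=\Delta_{\mathcal P}(T)<\infty$.

Place the predictors of $B_0$ at fixed positions. For each $l\ge1$, reserve $h$ slots of $|B_l|$ positions. This uses at most $hs\le p-1$ positions; for now make the others constant. For $J\in\{1,\dots,h\}^u$, put $\xi_{B_l}$ in slot $J_l$. Fill the other slots of block $l$ with conditionally independent draws from $P_{\xi_{B_l}\mid Z,T}$. Each $J$ defines a population for $P$. Draw $J$ uniformly, and let the rule also observe $T$.

Let $\mathbb Q$ be the law under which $J$ is independent of the data, and $\xi_{B_0}$ and all slots are independent given $(Z,T)$, with the same conditional marginals. Success requires the list to contain slot $J_l$ for every $l$. Therefore
$$\mathbb Q(\mathcal D\subseteq\hat{\mathcal D})\le(d/h)^u.$$
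Under the true law, the log likelihood ratio $\ell_n$ with respect to $\mathbb Q$ is a sum of $n$ independent, identically distributed, integrable variables with mean $\Delta$. The data processing inequality gives
$$\Pr(\mathcal D\subseteq\hat{\mathcal D})\;u\log(h/d)\le n\Delta+\log2.$$
Letting $\Delta/u$ approach $w(P)$ proves (a).

For every $\eta>0$ we also have
$$\Pr(\mathcal D\subseteq\hat{\mathcal D})\le\Pr\{\ell_n>n(\Delta+\eta)\}+e^{n(\Delta+\eta)}(d/h)^u.$$
Under the condition in (b), both terms tend to zero if $\Delta/u$ is close enough to $w(P)$ and $\eta$ is small. This proves (b).

For the last assertion, we hide the background by a device like that of Shah and Peters (2020). Write $R=\varphi(Z,U)$, with $U$ uniform on $[0,1)$ and independent of $Z$, and draw $\xi$ and $T$ from $(Z,R)$. Use a spare position for the predictor
$$X^\dagger=G+\big((U+\zeta_G)\bmod1\big).$$
Here $G$ is independent and uniform on $\{1,\dots,L\}$, and $\zeta\in[0,1)^L$ is fixed. For every $\zeta$ this is a population for $P$, and $(Z,X^\dagger)$ determines $R$.

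Now draw $\zeta$ uniformly. On the event that $G_1,\dots,G_n$ are distinct, the new column is independent of $J$ and of all the other data. It therefore raises the average success probability by at most $n^2/L$. Let $L\to\infty$. ∎

**Proof of Theorem 2.3.** Induction on $i$ gives $\beta_{j,i}=(p\beta_{j-1,i}+\gamma_{j,i})/(p+1)$. Since $\beta_{0,n}=r^{-n}$ and $\beta_{p,n}\le1$,
$$\prod_{j=1}^p\big(1+e^{n\hat w_j}/p\big)\le(1+1/p)^pr^n\le e\,r^n.$$
Consequently, fewer than $d$ indices satisfy
$$\hat w_j\ge n^{-1}\log p+(1+\log r)/d,\tag{5.5}$$
and all of them belong to $\hat{\mathcal D}$. Also,
$$\sum_kw_k\le\sum_kI(X_k;Y\mid Z,X_1,\dots,X_{k-1})\le\log r,$$
so fewer than $d$ indices satisfy (2.5). It suffices to show that each such index $k$ satisfies (5.5) with probability at least $1-\alpha/d$.

Put $\phi_i=\kappa_m(b_{k-1,i})$. Given the first $i-1$ observations, $\phi_i$ is a function of $(Z_i,X_{i1},\dots,X_{i,k-1})$. Let $\bar P$ be the average over $i$ of the conditional laws of $(\phi_i,Z_i,X_{ik},Y_i)$ given the earlier observations, with expectation $\bar{\mathbb E}$. For every realization, $\bar P$ is the law of $(T,Z,X_k,Y)$ for a view $T$, obtained by applying one of these $n$ functions chosen at random.

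Let $\bar\theta(y\mid\phi,z,x)$ be the conditional law of the response under $\bar P$, and put $f=\log\{\bar\theta(y\mid\phi,z,x)/\phi(y)\}$. By (2.2) and (2.3),
$$f\le\log m,\qquad\bar{\mathbb E}f\ge w_k-r/m,\qquad\bar{\mathbb E}e^{-f}\le1+r/m.$$

Let $\psi(x)=e^{-x}-1+x$ and $\lambda=\varepsilon/(1+\frac12\log m)$. Then $\psi(\lambda x)\le\lambda\varepsilon\psi(x)$ for all $x\le\log m$. For $x\le0$ this follows from the power series. For $x\ge0$ it follows from $x^2/(2+x)\le\psi(x)\le x^2/2$. Therefore
$$\frac{1-\bar{\mathbb E}e^{-\lambda f}}{\lambda}\ge\bar{\mathbb E}f-\varepsilon\,\bar{\mathbb E}\psi(f)\ge(1-\varepsilon)w_k-\frac rm.\tag{5.6}$$

There are at most $(n+1)^A$ tables $\theta(y\mid\phi,z,x)$ with entries in $\{1/n,\dots,(n+1)/n\}$. For a fixed table, let $\theta_i$ be its value at observation $i$, and put $u_i=\{\phi_i(Y_i)/\theta_i\}^\lambda$. Write $\mathbb E_{i-1}$ for expectation given the earlier observations. Since $xe^{1-x}\le1$, the product $\prod_iu_i\exp(1-\mathbb E_{i-1}u_i)$ has expectation at most one.

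Put $\Gamma=A\log(n+1)+\log(d/\alpha)$. By Markov's inequality and a union bound, with probability at least $1-\alpha/d$, all tables satisfy
$$\lambda\sum_i\log\frac{\theta_i}{\phi_i(Y_i)}\ge n\big\{1-\bar{\mathbb E}(\phi/\theta)^\lambda\big\}-\Gamma.\tag{5.7}$$

Take $\theta=\kappa_n(\bar\theta)$. This table dominates $\bar\theta$, and its row sums are at most $1+r/n$. There are at most $A/r$ contexts, so Lemma 5.1 gives
$$\log\gamma_{k,n}\ge\sum_i\log\theta_i-r-\frac{r-1}{r}A\log(n+1)\ge\sum_i\log\theta_i-\Gamma.$$
Also $\beta_{k-1,n}\le\prod_i\phi_i(Y_i)$. Combining these bounds with (5.6) and (5.7), we obtain
$$\hat w_k\ge(1-\varepsilon)w_k-\frac rm-\frac{(1+\lambda^{-1})\Gamma}{n}.$$
Since $1+\lambda^{-1}\le(2+\log m)/\varepsilon$, condition (2.5) implies (5.5). ∎
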